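\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\f}{\varphi}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lg}{\mathrm{L}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pos}{\mathsf{S}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\Less}{\mathsf{Less}}
\newcommand{\Conf}{\mathsf{Conf}}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\rl}{\ / \ }
\newcommand{\tr}{\triangleright}
\DeclareMathOperator{\ctx}{ctx}
\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
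\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\drop}{drop}

\begin{document}

\title{Admissible Rules and Proof Length in Finite-Valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One reason for computing the admissible rules of a finite algebra or finite-valued logic is the hope of shortening proofs. This paper determines how large the gain can be for finite-valued logics. For every computable function $f$, we construct a finite-valued logic, with a finite Hilbert calculus for its consequence relation, in which certain theorems $\f_N$ need at least $f(N)$ steps, for large $N$, in every finite calculus of valid rules, but only $O(N)$ steps once a single admissible rule is added. The language depends on $f$, but the number of truth values does not. It is undecidable, moreover, whether a given admissible rule of a finite-valued logic yields a superpolynomial speed-up. The construction also provides finitely based finite algebras for which an admissible quasiequation gives an arbitrarily large computable speed-up over every finite equational basis. Over finite quasiequational bases we obtain a smaller speed-up, from $2^{N^\varepsilon}$ steps to polynomially many.
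\end{abstract}

\maketitle

\section{Introduction}

A rule is \emph{admissible} in a logic if the theorems of the logic are closed under it. An admissible rule need not be \emph{valid}: a valuation may satisfy its premises and refute its conclusion. Metcalfe and R\"othlisberger~\cite{MR13} gave algorithms that reduce admissibility in a finitely generated quasivariety or finite-valued logic to validity in small finite algebras, and these were later made more efficient using natural dualities~\cite{CFMP19}. A stated purpose of~\cite{MR13} is to find rules that improve proof systems, for instance by shortening derivations, and that paper ends by asking which admissible rules are useful for a given finite algebra or finite-valued logic. The goal here is to determine how useful such a rule can be, and whether its usefulness can be recognized.

The standard setting for this question is that of Frege systems, that is, finite Hilbert calculi for a consequence relation~\cite{CR79}. Adding valid rules to a Frege system saves at most a constant factor in the number of steps. Admissible rules might do better, but for several familiar logics they are known to save at most a polynomial. This was proved for intuitionistic logic by Mints and Kojevnikov~\cite{MK06}, and for K4, S4, GL, and other modal logics by Je\v r\'abek~\cite{Jer06}. Exponential speed-ups are known when the substitution rule is added~\cite{Jer09}, or when one passes to a stronger logic~\cite{AT26}. For a finite-valued logic, every theorem can be verified by a truth table of exponential size, and one might expect that no rule could save more than an exponential.

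We show that this expectation is wrong. For every computable function $f$, there is a finite-valued logic with a Frege system, and theorems $\f_N$ with $O(N)$ subformulas, such that every finite calculus of valid rules needs at least $f(N)$ steps to prove $\f_N$ for large $N$. With one admissible rule, $O(N)$ steps suffice, and every theorem has a proof of at most exponential length (Theorem~\ref{t:main} and Corollary~\ref{c:arb}). This is the largest possible gain, since a speed-up is always bounded by some computable function. We also show that no algorithm can decide whether a given admissible rule of a finite-valued logic gives a superpolynomial speed-up (Corollary~\ref{c:undec}). Both results hold with a fixed, though large, number of truth values; the language varies.

For finite algebras, we obtain an arbitrarily large computable speed-up over all finite \emph{equational} bases (Theorem~\ref{t:eq}). In particular, derivations from a finite basis of a finite algebra can be longer than any prescribed computable function. When all valid \emph{quasiequations} are allowed in the slower calculus, we prove only a speed-up from $2^{N^\varepsilon}$ steps to polynomially many (Theorem~\ref{t:quasi}).

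The starting point is the observation that a long cycle looks locally like a line. The theorem $\f_N$ says that going once around a cycle of length $N$ leads back to the start. Our calculus can unwind the cycle to a copy of the integers and use this copy to run a counter machine, but it may close the cycle only after the machine has halted. The essential point is that this wasteful calculus is complete for the consequence relation of a finite matrix, so that no valid rule offers a shortcut. Some of the ingredients have precedents. Unwinding long cycles is a familiar way to refute finite axiomatizability~\cite{BMW89}, machines were encoded in finite algebras by McKenzie~\cite{McK96}, and counter machines were used to construct finitely presented residually finite groups with arbitrarily large Dehn functions in~\cite{KMS17}. The passage from Horn logic to equations in Section~\ref{s:alg} follows an idea developed by Jackson~\cite{Jac08}.

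Section~\ref{s:prelim} fixes the measures of proof length. Section~\ref{s:guard} turns certain partial algebras into finite-valued logics with Frege systems, and Section~\ref{s:machine} associates such an algebra with each counter machine. The results for logics are proved in Section~\ref{s:speed} and those for algebras in Section~\ref{s:alg}. Section~\ref{s:concl} lists some open questions.

\section{Preliminaries}\label{s:prelim}

A \emph{finite-valued logic} $\Lg$ is given by a finite algebra in a finite language and a set of designated values. A \emph{rule} $\Gamma \rl \f$ consists of a finite set of formulas $\Gamma$ and a formula $\f$. It is \emph{valid} if every valuation that designates all members of $\Gamma$ also designates $\f$, and $\f$ is a \emph{theorem} if $\emptyset \rl \f$ is valid. The rule is \emph{admissible} if every substitution that turns all members of $\Gamma$ into theorems also turns $\f$ into a theorem.

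A \emph{calculus} $H$ is a finite set of rules. A \emph{derivation} from $\Gamma$ is a sequence of formulas, each belonging to $\Gamma$ or following from earlier ones by a substitution instance of a rule of $H$. Its \emph{length} is the number of formulas in the sequence, and a \emph{proof} is a derivation from $\emptyset$. We call $H$ a \emph{Frege system} for $\Lg$ if the rules derivable in $H$ are exactly the valid rules of $\Lg$. (Such systems are called \emph{standard} in part of the literature.) We write $\ell_H(\f)$ for the least length of an $H$-proof of $\f$, and $|\f|$ for the number of distinct subformulas of $\f$.

The next lemma is well known; see~\cite{CR79} and~\cite[Lemma~4.4.6]{Kra95} for the classical case.

\begin{lem}\label{l:basic}
Let $H$ and $H'$ be calculi.
\begin{enumerate}[\rm(a)]
\item If each rule of $H'$ is derivable in $H$, then $\ell_H(\f) = O(\ell_{H'}(\f))$.
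\item If $\f$ has an $H$-proof of length $\ell$, then it has one of length $\ell$ containing at most $O(\ell)+|\f|$ distinct subformulas.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), replace each step by an instance of a fixed derivation. For (b), call a formula \emph{active} if it is a subformula of $\f$, or is $\sigma(\chi)$, where $\sigma$ is the substitution used at some step and $\chi$ is a non-variable subformula of the rule used there. There are $O(\ell)+|\f|$ active formulas. Fix a variable $z$. Let $\psi^*=z$ if $\psi$ is not active, let $x^*=x$ for active variables, and let $g(\psi_1,\dots,\psi_n)^*=g(\psi_1^*,\dots,\psi_n^*)$ for other active formulas. Then $\f^*=\f$, and $^*$ maps each step of the proof to an instance of the same rule. Every subformula of the new proof is $z$ or the image of an active formula.
\end{proof}

For a Frege system $H$ and an admissible rule $r$, the \emph{speed-up} given by $r$ is
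\[
\mathrm{sp}(n)=\max\{\ell_H(\f) : |\f|\le n \text{ and } \ell_{H+r}(\f)\le n\},
\]
where $\max\emptyset=0$. By Lemma~\ref{l:basic}(a), whether $\mathrm{sp}$ is polynomially bounded does not depend on the choice of $H$. Note also that $\mathrm{sp}$ is bounded by a computable function: up to renaming there are finitely many $\f$ with $|\f|\le n$, and we can determine the theorems among them and search for their proofs.

\begin{exa}
If $r$ is valid, then $\mathrm{sp}(n)=O(n)$. The same holds if no substitution turns all premises of $r$ into theorems, since then $r$ cannot be applied in a proof. Hence admissible rules save at most a constant factor in any logic that is almost structurally complete in the sense of~\cite{MR13}.
\end{exa}

These notions apply also to equations. A derivation from a finite set of quasiequations uses their substitution instances together with reflexivity, symmetry, transitivity, and congruence. Lemma~\ref{l:basic} holds with the same proof, counting subterms. A quasiequation is admissible in a class of algebras $\K$ iff it is valid in the free algebra $\mathbf{F}_\K(\omega)$; see~\cite{MR13}.

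A \emph{$k$-counter machine} has states $0,\dots,m$, where $1$ is initial and $0$ is halting. Each state $q\ne0$ carries one instruction, either ``increment counter $i$ and go to $q'$'' or ``if counter $i$ is zero, go to $q'$; otherwise decrement it and go to $q''$''. On input $n$, the counters start at $(n,0,\dots,0)$. For a machine that halts on all inputs, we denote the running time by $T(n)$, and let
\[
T^-(n)=\min_{n'\ge n}T(n'), \qquad T^+(n)=\max_{n'\le n}T(n').
\]
Every total computable function is computed by a $3$-counter machine with output in the second counter, and it is undecidable whether a $2$-counter machine halts when started on empty counters~\cite{Min67}.

\section{Guarded Algebras}\label{s:guard}

It is convenient to work with many-sorted partial algebras. As usual in this setting~\cite{Bur86}, an equation holds at a tuple if both sides are defined and equal.

A \emph{guarded language} has finitely many sorts and finitely many operation symbols $g\colon\sigma_1\times\dots\times\sigma_n\to\sigma$. Each symbol has a \emph{guard}, which is a finite set of equations in $x_1,\dots,x_n$. Symbols with empty guard are called \emph{total}, and only total symbols may occur in guards. We assume that the language includes
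\begin{itemize}
\item a sort $\B$ with total symbols $\land,\lor,\lnot,0,1$;
\item a sort $\D$ with a total constant $d_0$;
\item for each sort $\sigma$, a symbol ${\doteq_\sigma}\colon\sigma\times\sigma\to\B$ with guard $\{x_1=x_2\}$.
\end{itemize}
In a \emph{guarded algebra}, the sorts are pairwise disjoint sets, each operation is defined exactly where its guard holds, $\doteq_\sigma$ takes only the value $1$, and $0\neq1$. A \emph{homomorphism} preserves sorts and all defined values of operations. A \emph{law} is an implication from finitely many equations to an equation.

We turn a guarded algebra $\U$ into a one-sorted total algebra in two ways. The algebra $\U^\bot$ consists of the elements of $\U$ and a new element $\bot$. An operation returns $\bot$ wherever it was not defined, in particular on arguments of the wrong sort.

The algebra $\U^*$ has instead a new \emph{blank} element $d^*$ for each $d$ of sort $\D$, with $\bot=d_0^*$. The operations are extended in the same way, and there is one further unary operation, given by
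\[
\delta(d^*)=d, \qquad \delta(a)=d_0 \text{ for non-blank } a.
\]
Thus $\delta(x)$ ranges over all of $\D$ when $x$ is a variable, but $\delta(\psi)$ always has value $d_0$ when $\psi$ is not a variable. In both algebras, $1$ is the only designated value.

We write $x:\sigma$ for $x\doteq_\sigma x$, and omit the subscript of $\doteq$ when it is clear. For a finite set of laws $\Lambda$, the calculus $H(\Lambda)$ has the following rules. Here $g\colon\sigma_1\times\dots\times\sigma_n\to\sigma$ ranges over the symbols of the guarded language, and equations in guards and laws are written with $\doteq$.
\begin{enumerate}[(H1)]
\item $x\doteq y \rl y\doteq x$ \ and \ $x\doteq y,\ y\doteq z \rl x\doteq z$, for each sort.
\item $x \rl x\doteq1$, \ $x\doteq1 \rl x$, \ and \ $0 \rl y$.
\item $x:\tau,\ x:\tau' \rl y$ for $\tau\ne\tau'$, \ and \ $g(\bar x):\tau \rl y$ for $\tau\ne\sigma$.
\item From $g(\bar x):\sigma$ infer each $x_i:\sigma_i$ and each equation in the guard of $g$.
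\item From all $x_i:\sigma_i$ and the guard of $g$ infer $g(\bar x):\sigma$.
\item $x_1\doteq y_1,\dots,x_n\doteq y_n,\ g(\bar x):\sigma \rl g(\bar x)\doteq g(\bar y)$.
\item For each law, infer its conclusion from its premises and the sorts of its variables.
\item The axiom $\delta(x):\D$, the rules $x:\tau \rl \delta(x)\doteq d_0$, and the axioms $\delta(g(\bar x))\doteq d_0$ and $\delta(\delta(x))\doteq d_0$.
\end{enumerate}
Let $H^\bot(\Lambda)$ consist of (H1)--(H7).

\begin{prop}\label{p:transfer}
Let $\A$ be a finite guarded algebra satisfying $\Lambda$. Suppose that in every guarded algebra satisfying $\Lambda$, any two distinct elements of the same sort are separated by a homomorphism to $\A$. Then $H(\Lambda)$ is a Frege system for $(\A^*,\{1\})$, and $H^\bot(\Lambda)$ is a Frege system for $(\A^\bot,\{1\})$.
\end{prop}
\begin{proof}
The rules are clearly valid. Suppose that $\Gamma\nvdash\f$ in $H(\Lambda)$. Call $\psi$ \emph{sorted} if $\Gamma\vdash\psi:\sigma$ for some $\sigma$; this $\sigma$ is unique by (H3). Let $\U$ consist of the classes $[\psi]$ of sorted formulas under the relation $\Gamma\vdash\psi\doteq\chi$. Put $g([\psi_1],\dots,[\psi_n])=[g(\psi_1,\dots,\psi_n)]$ if the latter formula is sorted, and leave it undefined otherwise. By (H1)--(H7), $\U$ is a guarded algebra satisfying $\Lambda$. As $0\ne1$, there is at least one homomorphism $h\colon\U\to\A$. For each such $h$, define a valuation in $\A^*$ by
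\[
v_h(x)=h([x]) \text{ if $x$ is sorted}, \qquad v_h(x)=h([\delta(x)])^* \text{ otherwise}.
\]
Induction using (H4) and (H8) shows that $v_h(\psi)=h([\psi])$ for all sorted $\psi$. So by (H2), $v_h$ designates all members of $\Gamma$.

We claim that if $v_h(\psi)$ is non-blank for every $h$, then $\psi$ is sorted. This is immediate for variables and for formulas $\delta(\chi)$. Let $\psi=g(\psi_1,\dots,\psi_n)$. Each $v_h(\psi_i)$ is then non-blank, so by induction $\psi_i$ is sorted, and it has the sort required by $g$. Moreover, $(h([\psi_1]),\dots,h([\psi_n]))$ satisfies the guard of $g$ for every $h$. The terms in the guard are total and the homomorphisms separate points, so $([\psi_1],\dots,[\psi_n])$ satisfies the guard. Hence $\psi$ is sorted.

If $\Gamma\rl\f$ were valid, then $v_h(\f)=1$ for every $h$. By the claim and separation, $[\f]=[1]$, and so $\Gamma\vdash\f$, a contradiction. The proof for $\A^\bot$ is the same, with $v_h(x)=\bot$ for unsorted $x$.
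\end{proof}

The rules (H1)--(H7) formalize ordinary reasoning in guarded algebras. In particular, checking a guard, applying a law, or replacing equals under one operation symbol takes a bounded number of steps. We use this without further comment when counting steps.

\section{The Algebra of a Counter Machine}\label{s:machine}

Fix a $k$-counter machine $\M$ with states $0,\dots,m$ that halts on all inputs. Constants in $O$-notation may depend on $\M$.

Our language has the sort $\B$, a sort $\Pos$ of \emph{positions}, and several \emph{record sorts}. A record sort comes with total unary operations, its \emph{fields}, and we write records as tuples of their fields. The record sorts are:
\begin{itemize}
\item $\D$, the \emph{dominoes} $d=\langle\lambda d,\rho d\rangle$, with fields in $\B$;
\item $\E_i$ for $i\in\{-1,0,1\}$, the \emph{edges} $e=\langle\ctx e,\src e,\tgt e\rangle$ of \emph{degree} $i$, with fields in $\B$;
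\item $\Next$, $\Same$, $\Less$ with two fields, $\Conf$ with $k+2$ fields, and $\Halt$ with one field, all in $\Pos$.
\end{itemize}
There are total operations $\ctx,\pt\colon\Pos\to\B$, giving the \emph{context} and \emph{point} of a position, and $o\colon\B\to\Pos$. For each $i$, there is an \emph{action} $\Pos\times\E_i\to\Pos$, written $s\cdot e$, with guard $\{\ctx s=\ctx e,\ \pt s=\src e\}$. The following operations produce records, where $|i+j|\le1$ in the fourth line:
\[
\begin{array}{l|l|l|l}
\text{operation} & \text{type} & \text{guard} & \text{fields}\\ \hline
d_0 & \D & & \langle0,1\rangle\\
\edge(y,d) & \B\times\D\to\E_1 & & \langle y,\,y\land\lambda d,\,y\land\rho d\rangle\\
e^{-1} & \E_i\to\E_{-i} & & \langle\ctx e,\tgt e,\src e\rangle\\
e\circ e' & \E_i\times\E_j\to\E_{i+j} & \ctx e=\ctx e',\ \tgt e=\src e' & \langle\ctx e,\src e,\tgt e'\rangle\\
\mathrm{next}(s,e) & \Pos\times\E_1\to\Next & \text{as for } s\cdot e & \langle s,\,s\cdot e\rangle\\
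\mathrm{same}(s,t) & \Pos\times\Pos\to\Same & \ctx s=\ctx t,\ \pt s=\pt t & \langle s,t\rangle\\
\drop(\langle z\rangle,e) & \Halt\times\E_1\to\E_0 & \ctx z=\ctx e & \langle\ctx e,\src e,\tgt e\rangle
\end{array}
\]
Observe that two edges of degree $1$ cannot be composed until a $\Halt$ record is available to lower a degree.

The remaining operations are specified by clauses. A clause $R(\bar u)\leftarrow R_1(\bar u_1),\dots,R_n(\bar u_n)$ stands for an operation $R_1\times\dots\times R_n\to R$. Its guard equates any two fields of the arguments that are marked by the same variable, and its value has the fields marked by $\bar u$. Let $Z$ abbreviate the list $\Next(z_0,z_1),\dots,\Next(z_{m-1},z_m)$, and let $\bar u=u_1,\dots,u_k$. We take the clauses
\begin{align*}
\Less(u,v)&\leftarrow\Next(u,v),\\
\Less(u,w)&\leftarrow\Less(u,v),\ \Next(v,w),\\
\Conf(z_0,z_1,u,z_0,\dots,z_0)&\leftarrow Z,\ \Less(z_0,u),\ \Same(z_0,u),\\
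\Halt(z_0)&\leftarrow\Conf(z_0,z_0,\bar u).
\end{align*}
Suppose that the instruction of state $q$ concerns counter $i$, and write $\bar u[w]$ for $\bar u$ with $u_i$ replaced by $w$. We add the first of the following clauses if the instruction is an increment, and the other two otherwise:
\begin{align*}
\Conf(z_0,z_{q'},\bar u[w])&\leftarrow Z,\ \Conf(z_0,z_q,\bar u),\ \Next(u_i,w),\\
\Conf(z_0,z_{q'},\bar u[z_0])&\leftarrow Z,\ \Conf(z_0,z_q,\bar u[z_0]),\\
\Conf(z_0,z_{q''},\bar u[w])&\leftarrow Z,\ \Conf(z_0,z_q,\bar u),\ \Less(z_0,u_i),\ \Next(w,u_i).
\end{align*}

Let $\Lambda$ be the finite set of laws expressing the following.
\begin{enumerate}[(L1)]
\item $\B$ is a Boolean algebra.
\item Records of one sort with the same fields are equal. Each record-valued operation has the specified fields wherever it is defined.
\item $\ctx o(y)=y$ and $\pt o(y)=0$. If $s\cdot e$ is defined, then $\ctx(s\cdot e)=\ctx e$ and $\pt(s\cdot e)=\tgt e$.
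\item If $(s\cdot e)\cdot e'$ is defined and the degrees $i,j$ of $e,e'$ satisfy $|i+j|\le1$, then $(s\cdot e)\cdot e'=s\cdot(e\circ e')$.
\item If $s\cdot e$ is defined and $\src e=\tgt e$, then $s\cdot e=s$.
\end{enumerate}

These laws hold in the following finite guarded algebra $\A$. The sort $\B$ is the two-element Boolean algebra. A position is a triple $(y,a,c)\in\{0,1\}^3$, with context $y$, point $a$, and \emph{colour} $c$, and
\[
o(y)=(y,0,0),\qquad (y,a,c)\cdot\langle y,a,b\rangle=(y,b,c).
\]
Each record sort consists of \emph{all} tuples of the appropriate type. We put $\Lg=(\A^*,\{1\})$ and $H=H(\Lambda)$. The number of truth values of $\Lg$ is $8^{k+2}+242$.

To apply Proposition~\ref{p:transfer}, consider any guarded algebra satisfying $\Lambda$. A \emph{path} is a sequence of edges $p=e_0\dots e_{n-1}$. We write $s\cdot p$ for $(\cdots(s\cdot e_0)\cdots)\cdot e_{n-1}$, and $p^{-1}$ for $e_{n-1}^{-1}\dots e_0^{-1}$. The path is \emph{closed at $s$} if $s\cdot p$ is defined and $\pt(s\cdot p)=\pt s$. By (L4) and (L5), we have $(s\cdot e)\cdot e^{-1}=s$ and $(s\cdot e^{-1})\cdot e=s$ whenever the left sides are defined.

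\begin{lem}\label{l:closed}
Let $p$ be a path of length $n\ge1$ that is closed at $s$.
\begin{enumerate}[\rm(a)]
\item If all edges of $p$ have degree $1$, then there is a $\Halt$ record $\langle z\rangle$ with $\ctx z=\ctx s$.
\item If all edges of $p$ have degree $1$ and there is such a record, then $s\cdot p=s$.
\item In all cases, $s\cdot p=s$.
\end{enumerate}
When the data are given by formulas, the conclusions are derivable from the hypotheses using {\rm(H1)--(H7)} in $O(n+T(n))$, $O(n^2)$, and $O(n^2+T^+(n))$ steps, respectively.
\end{lem}
\begin{proof}
(a) Let $s_0=s$ and $s_{j+1}=s_j\cdot e_{j\bmod n}$. These positions are all defined, since $p$ is closed. We obtain $\Next$ records $\langle s_j,s_{j+1}\rangle$, $\Less$ records $\langle s_0,s_j\rangle$ for $j\ge1$, and a $\Same$ record $\langle s_0,s_n\rangle$. For each successive configuration $(q,n_1,\dots,n_k)$ of $\M$ on input $n$, the clauses then give a $\Conf$ record $\langle s_0,s_q,s_{n_1},\dots,s_{n_k}\rangle$. Since $\M$ halts, they give a $\Halt$ record $\langle s_0\rangle$. Only indices $j\le m+n+T(n)$ are needed, and each position or record is obtained from earlier ones in a bounded number of steps.

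(b) Let $e_j'=\drop(\langle z\rangle,e_j)$. If $t\cdot e_j$ is defined, then
\[
(t\cdot e_j')\cdot e_j^{-1}=t\cdot(e_j'\circ e_j^{-1})=t
\]
by (L4) and (L5). Acting by $e_j$ gives $t\cdot e_j'=t\cdot e_j$. We may therefore replace each $e_j$ by $e_j'$, which has degree $0$. By (L4) these edges can be composed to a single edge, and (L5) applies. There are $O(n)$ replacements within a path, each costing $O(n)$ steps.

(c) Compose adjacent edges for as long as their degrees allow. This leaves $s\cdot p$ unchanged and costs $O(n^2)$ steps. If one edge remains, apply (L5). Otherwise the remaining edges all have degree $1$ or all have degree $-1$. In the first case, apply (a) and (b). In the second, apply them to $p^{-1}$, which is also closed at $s$; then $s\cdot p=(s\cdot p^{-1})\cdot p=s$.
\end{proof}

\begin{thm}\label{t:frege}
$H$ is a Frege system for $\Lg$, and $H^\bot(\Lambda)$ is a Frege system for $(\A^\bot,\{1\})$.
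\end{thm}
\begin{proof}
Let $\U$ be a guarded algebra satisfying $\Lambda$. For positions of $\U$, write $s\sim t$ if $t=s\cdot p$ for some, possibly empty, path $p$. This is an equivalence relation, and $\ctx$ is constant on its classes.

Let $\beta$ be a Boolean homomorphism from the sort $\B$ of $\U$ to $\{0,1\}$. Let $\chi$ be a map from positions to $\{0,1\}$ that is constant on $\sim$-classes and vanishes at every $o(y)$. Send each $y$ of sort $\B$ to $\beta(y)$, send each position $s$ to $(\beta(\ctx s),\beta(\pt s),\chi(s))$, and map records field by field. By (L2) and (L3), this is a homomorphism $\U\to\A$.

Taking $\chi=0$, such homomorphisms separate distinct elements of $\B$, and also positions that differ in context or point. Suppose that $s\ne t$ have the same context $y$ and the same point. Then $s\not\sim t$ by Lemma~\ref{l:closed}(c). At least one of their two classes omits $o(y)$, and hence contains no $o(y')$. Its characteristic function $\chi$, with any $\beta$, separates $s$ from $t$. Finally, distinct records differ in some field by (L2). So Proposition~\ref{p:transfer} applies.
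\end{proof}

\section{Speed-up in Finite-Valued Logics}\label{s:speed}

We keep the notation of the previous section and consider the rule
\[
r:\qquad \ctx x\doteq\ctx y,\ \ \pt x\doteq\pt y \rl x\doteq_\Pos y.
\]
It is not valid, since positions may differ in colour alone. We show first that it is admissible, and bound the cost of eliminating it. Call a subformula \emph{exposed} if it has an occurrence that does not lie inside the argument of any $\delta$.

\begin{lem}\label{l:elim}
Suppose that $\ctx s\doteq\ctx t$ and $\pt s\doteq\pt t$ are theorems, where $|s|,|t|\le n$. Then $s\doteq t$ is derivable from them in $H$ in $O(n^2+T^+(2n))$ steps. In particular, $r$ is admissible.
\end{lem}
\begin{proof}
Using (H4), we derive a sort for every exposed subformula $\psi$ of $s$ or $t$, in $O(n)$ steps altogether. As $\psi:\sigma$ is then a theorem, $\psi$ is not a variable.

By the \emph{positions of} $\psi$ we mean $\psi$ itself if it has sort $\Pos$, and its fields if it is a record with fields in $\Pos$. Inspection of the operations shows that each position of $\psi$ either has the form $o(y)$, or is provably equal, in a bounded number of steps, to $u$ or $u\cdot e$. Here $u$ is a position of an immediate subformula of $\psi$, and $e$ is an immediate subformula of $\psi$. Descending from $s$ and from $t$, we therefore derive
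\[
s\doteq o(y)\cdot p \qquad\text{and}\qquad t\doteq o(y')\cdot p'
\]
in $O(n^2)$ steps, where $p$ and $p'$ are paths of length at most $n$. The first premise gives $y\doteq y'$, and hence $t\doteq s\cdot p^{-1}p'$. By the second premise, $p^{-1}p'$ is closed at $s$. If this path is empty we are done, and otherwise Lemma~\ref{l:closed}(c) applies.
\end{proof}

We now define the hard theorems. For $N\ge2$, let $d_j=\delta(x_j)$ for $0<j<N$, and recall that $d_0$ is a constant. Reading indices modulo $N$, put
\[
y_N=\bigwedge_{j<N}(\rho d_j\leftrightarrow\lambda d_{j+1}),\qquad e_j=\edge(y_N,d_j),
\]
and let $\f_N$ be the formula
\[
o(y_N)\cdot e_0\dots e_{N-1}\ \doteq\ o(y_N).
\]
The context $y_N$ says that the dominoes fit together in a cycle. Note that $|\f_N|=O(N)$, and that $\f_N$ written out in full has $O(N^2)$ symbols.

\begin{lem}\label{l:short}
$\f_N$ has a proof of length $O(N)$ in $H+r$.
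\end{lem}
\begin{proof}
In $O(N)$ steps altogether, we prove that $y_N$ lies below each of its conjuncts. This gives $\tgt e_j\doteq\src e_{j+1}$ for all $j$ modulo $N$. Also $\src e_0\doteq0\doteq\pt o(y_N)$. A further $O(N)$ steps show that $e_0\dots e_{N-1}$ is closed at $o(y_N)$ and preserves the context. One application of $r$ gives $\f_N$.
\end{proof}

\begin{lem}\label{l:long}
Every $H$-proof of $\f_N$ contains at least $T^-(N)$ distinct subformulas.
\end{lem}
\begin{proof}
We build a partial algebra $\U_N$ in which the cycle is unwound. Let $\B$ be a Boolean algebra containing distinct elements $b_0=0$, $b_1=1$, $b_2,\dots,b_{N-1}$, with indices read modulo $N$. Let
\begin{align*}
\D&=\{\langle b_j,b_{j+1}\rangle : j\in\mathbb Z\},\\
\E_i&=\{\langle y,a,b\rangle\in\B^3 : y\ne1\}\cup\{\langle1,b_j,b_{j+i}\rangle : j\in\mathbb Z\},\\
\Pos&=\{(y,a)\in\B^2 : y\ne1\}\cup\mathbb Z.
\end{align*}
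The other record sorts consist of all tuples of positions of the right length. The position $(y,a)$ has context $y$ and point $a$, and the integer $j$ has context $1$ and point $b_j$. Let $o(y)=(y,0)$ for $y\ne1$, and let $o(1)$ be the integer $0$. The actions are
\[
(y,a)\cdot\langle y,a,b\rangle=(y,b), \qquad j\cdot e=j+i \quad\text{for } e=\langle1,b_j,b_{j+i}\rangle\in\E_i.
\]
The remaining operations are defined according to their guards and fields, with one exception: $\drop(\langle z\rangle,e)$ is left undefined when $\ctx e=1$.

The sets $\E_i$ are closed under $\edge$, inversion, and composition, and (L1)--(L4) are immediate. For (L5), an edge $\langle1,b_j,b_{j+i}\rangle$ with $b_j=b_{j+i}$ has degree $i=0$, because $N\ge2$. Apart from the exception just made, $\U_N$ is thus a guarded algebra satisfying $\Lambda$. Form $\U_N^*$ as in Section~\ref{s:guard}. Every rule of $H$ is valid in $\U_N^*$, except for (H5) for $\drop$.

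Evaluate $x_j$ as $\langle b_j,b_{j+1}\rangle^*$ for $0<j<N$, and all other variables as $\bot$. Then $y_N$ has value $1$, and the two sides of $\f_N$ have the integer values $N$ and $0$. So $\f_N$ is not designated. In a given $H$-proof of $\f_N$, the first undesignated formula must come from (H5) for $\drop$, applied in context $1$. Hence the set $X$ of values of subformulas of the proof contains a $\Halt$ record $\langle z\rangle$ with $z\in\mathbb Z$.

No variable has a record as its value. So each record over $\Pos$ in $X$ is obtained from values of smaller subformulas by $\mathrm{next}$, $\mathrm{same}$, or a clause. Induction on formulas now gives the following description of the records in $X$.
\begin{itemize}
\item A $\Next$ record with an integer field has the form $\langle z,z+1\rangle$.
\item A $\Same$ record with first field $z\in\mathbb Z$ is $\langle z,z+a\rangle$, where $N$ divides $a$.
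\item A $\Less$ record with first field $z\in\mathbb Z$ is $\langle z,z+a\rangle$, where $a>0$.
\item A $\Conf$ record with first field $z\in\mathbb Z$ is $\langle z,z+q,z+n_1,\dots,z+n_k\rangle$, where $(q,n_1,\dots,n_k)$ occurs in the run of $\M$ on some positive multiple of $N$. Moreover, $X$ contains the corresponding records for all earlier configurations of that run.
\end{itemize}
For the last item, note that $Z$ forces $z_q=z+q$ for every state $q$. The initial clause therefore starts $\M$ on a positive multiple of $N$, and each instruction clause performs a correct step of $\M$.

The $\Halt$ record comes from a $\Conf$ record with $q=0$. So $X$ contains records for all configurations of a halting run on some input $n\ge N$. As $\M$ is deterministic, these configurations are distinct, and $|X|\ge T(n)\ge T^-(N)$.
\end{proof}

Combining these lemmas bounds the speed-up on both sides by the running time of the machine.

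\begin{thm}\label{t:main}
From a $k$-counter machine that halts on all inputs, with running time $T$, one can compute a logic $\Lg$ with $8^{k+2}+242$ truth values, a Frege system $H$ for $\Lg$, and an admissible rule $r$ with the following properties.
\begin{enumerate}[\rm(a)]
\item There are theorems $\f_N$ $(N\ge2)$ with $|\f_N|=O(N)$ and $\ell_{H+r}(\f_N)=O(N)$.
\item For every calculus $H'$ of valid rules, there is a constant $c$ such that every $H'$-proof of $\f_N$ has length at least $T^-(N)/c-cN$.
\item $\mathrm{sp}(n)=O(n^3+n\,T^+(cn))$ for some constant $c$.
\item Every theorem $\f$ satisfies $\ell_{H+r}(\f)\le2^{O(|\f|)}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Lemma~\ref{l:short}. For (b), every rule of $H'$ is derivable in $H$ by Theorem~\ref{t:frege}. By Lemma~\ref{l:basic}, an $H'$-proof of $\f_N$ of length $\ell$ gives an $H$-proof with $O(\ell+N)$ distinct subformulas, and Lemma~\ref{l:long} applies.

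For (c), suppose that $|\f|\le n$ and that $\f$ has an $(H+r)$-proof of length at most $n$. By Lemma~\ref{l:basic}(b), we may assume that this proof has $O(n)$ distinct subformulas. Now remove the at most $n$ applications of $r$ using Lemma~\ref{l:elim}.

For (d), let $\f$ be a theorem and $n=|\f|$. Each exposed subformula $\psi$ of $\f$ is non-blank under all valuations, and so is not a variable. Define the \emph{bits} of $\psi$ to be $\psi$ itself for sort $\B$, the formulas $\ctx\psi$ and $\pt\psi$ for sort $\Pos$, and the bits of the fields for a record sort. By induction on $\psi$, we prove $\psi:\sigma$ for the appropriate $\sigma$, and equate each bit of $\psi$ with a Boolean combination of the \emph{atoms} $\lambda\delta(x)$ and $\rho\delta(x)$, for variables $x$ of $\f$.

Once $\psi:\sigma$ is proved, the second task takes a bounded number of steps using (L2), (L3), (H2), and (H8). The Boolean combinations so obtained have $O(n)$ subformulas altogether. To prove $\psi:\sigma$, we need the guard of its main connective. By (L2) and $r$, this guard follows from equations between bits of the immediate subformulas, and these equations hold under all valuations. Blank values for the variables give the atoms arbitrary independent values. The required equations thus reduce to Boolean identities in $O(n)$ atoms, which can be proved by truth tables in $2^{O(n)}$ steps. Finally, $\f\doteq1$ is proved in the same way.
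\end{proof}

\begin{cor}\label{c:arb}
For every computable $f\colon\mathbb N\to\mathbb N$, there are a logic with $33010$ truth values, a Frege system $H$ for it, an admissible rule $r$, and theorems $\f_N$ with $O(N)$ subformulas such that:
\begin{enumerate}[\rm(a)]
\item $\f_N$ has a proof of length $O(N)$ in $H+r$;
\item in any calculus of valid rules, every proof of $\f_N$ has length at least $f(N)$, for all sufficiently large $N$.
\end{enumerate}
\end{cor}
\begin{proof}
Take a $3$-counter machine computing a nondecreasing function $g$ with $g(N)\ge Nf(N)+N^2$. The output counter starts at zero, so $T^-(N)\ge g(N)$. Now apply Theorem~\ref{t:main}.
\end{proof}

The formulas in the proof of Lemma~\ref{l:short} have $O(N^2)$ symbols each. So there is an arbitrarily large computable speed-up also when proofs are measured by their number of symbols.

\begin{cor}\label{c:undec}
No algorithm decides, given a logic with $33010$ truth values, a Frege system for it, and an admissible rule, whether the speed-up given by the rule is polynomially bounded.
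\end{cor}
\begin{proof}
Given a $2$-counter machine $\mathcal P$, construct a $3$-counter machine $\M$ as follows. On input $n$, it runs $\mathcal P$ on the second and third counters, decrementing the first counter once for each step of $\mathcal P$. It halts if the first counter is exhausted before $\mathcal P$ halts. If $\mathcal P$ halts after $t\le n$ steps, then $\M$ clears the second and third counters and computes $2^{n-t}$. In either case $\M$ halts, so Theorem~\ref{t:main} applies.

If $\mathcal P$ does not halt, then $T^+(n)=O(n)$, and $\mathrm{sp}(n)=O(n^3)$ by part (c). If $\mathcal P$ halts after $t$ steps, then $T^-(N)\ge2^{N-t}$ for $N\ge t$, and $\mathrm{sp}$ grows exponentially by parts (a) and (b).
\end{proof}

\section{Finite Algebras}\label{s:alg}

We turn now to derivations of equations. Fix $\M$ and $\A$ as in Section~\ref{s:machine}, and let $\C$ be $\A^\bot$ with the additional operation
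\[
x\tr y=y \ \text{ if } x=1, \qquad x\tr y=\bot \ \text{ otherwise}.
\]
For a finite set of terms $\Gamma=\{\gamma_1,\dots,\gamma_n\}$, write $\Gamma\tr t$ for $\gamma_1\tr(\cdots(\gamma_n\tr t)\cdots)$. Let $E$ consist of the following equations, where $g$ ranges over the symbols of the guarded language and $\sigma$ is the value sort of $g$.
\begin{enumerate}[(E1)]
\item $x\tr(y\tr z)\approx y\tr(x\tr z)$, \ $x\tr(x\tr z)\approx x\tr z$, \ $(x\tr y)\tr z\approx x\tr(y\tr z)$.
\item $g(x_1,\dots,y\tr x_i,\dots,x_n)\approx y\tr g(\bar x)$ \ and \ $g(\bar x)\approx(g(\bar x):\sigma)\tr g(\bar x)$.
\item $(x\doteq y)\tr x\approx(x\doteq y)\tr y$, for each sort.
\item $\Gamma\tr z\approx\Gamma\tr(\f\tr z)$, for each rule $\Gamma\rl\f$ of $H^\bot(\Lambda)$.
\end{enumerate}
By (E1) and (E4), an $H^\bot(\Lambda)$-derivation of the members of $\Delta$ from $\Gamma$ yields an $E$-derivation of
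\begin{equation}\label{e:absorb}
\Gamma\tr t\approx(\Gamma\cup\Delta)\tr t
\end{equation}
for any term $t$, of length polynomial in the length of the given derivation and the number of hypotheses. Indeed, both sides can be extended, one formula at a time, by all formulas of the derivation.

\begin{lem}\label{l:basis}
$E$ is an equational basis for $\C$.
\end{lem}
\begin{proof}
The equations of $E$ hold in $\C$. By (E1) and (E2), each term is provably equal to a term $\Gamma\tr t$, where $\Gamma$ and $t$ do not contain $\tr$, and where $\Gamma$ contains $t:\sigma$ for some $\sigma$ unless $t$ is a variable. Let $\Gamma\tr t\approx\Delta\tr u$ be a valid equation between such terms. We claim that $\Gamma$ and $\Delta$ entail each other in $(\A^\bot,\{1\})$, and that either $t$ and $u$ are identical or $\Gamma$ entails $t\doteq_\sigma u$ for some $\sigma$. The equation then follows from Theorem~\ref{t:frege}, \eqref{e:absorb}, and (E3).

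Call $t$ \emph{loose} if it is a variable not occurring in $\Gamma$, and similarly for $u$ and $\Delta$. If $t$ is not loose, its value lies in one fixed sort whenever $\Gamma$ is satisfied. If $t$ is loose and $\Gamma$ is satisfiable, then $\Gamma\tr t$ takes values in every sort. In particular, $\Gamma$ is satisfiable iff $\Delta$ is, and the claim is trivial if neither is.

Otherwise, $t$ is loose iff $u$ is. If neither is loose, then each of $\Gamma$ and $\Delta$ is satisfied exactly when the common value is not $\bot$, and the claim follows. If both are loose, then $t$ cannot occur in $\Delta$, as this would restrict its sort. Since the common value depends on $t$, it follows that $u$ is $t$. Giving this variable the value $1$ shows that $\Gamma$ and $\Delta$ entail each other.
\end{proof}

\begin{thm}\label{t:eq}
For every computable $f\colon\mathbb N\to\mathbb N$, there are a finite algebra $\C$ with a finite equational basis $E$, a quasiequation $\mathsf q$ admissible in the variety generated by $\C$, and valid equations $\epsilon_N$ with $O(N)$ subterms such that:
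\begin{enumerate}[\rm(a)]
\item $\epsilon_N$ has a derivation from $E+\mathsf q$ of length polynomial in $N$;
\item for any finite set $E'$ of equations valid in $\C$, every derivation of $\epsilon_N$ from $E'$ has length at least $f(N)$, for all sufficiently large $N$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $\M$ as in Corollary~\ref{c:arb}. Define $y_N$ and $e_j$ as in Section~\ref{s:speed}, but with $d_j=x_j$ for $0<j<N$. Let $u=o(y_N)\cdot e_0\dots e_{N-1}$ and $v=o(y_N)$, and let $\epsilon_N$ be $u\approx v$. This is valid in $\C$: both sides are $\bot$ unless all $x_j$ lie in $\D$, and then they are equal by Lemma~\ref{l:closed}.

(b) Expand $\U_N^\bot$ by $\tr$. It satisfies all of $E$ except the instance of (E4) that comes from (H5) for $\drop$. It refutes $\epsilon_N$ when $x_j$ is evaluated as $\langle b_j,b_{j+1}\rangle$ and other variables as $\bot$. So any $E$-derivation of $\epsilon_N$ contains a subterm whose value is a $\Halt$ record with an integer field. The operation $\tr$ returns only $\bot$ or one of its arguments, so the induction in Lemma~\ref{l:long} is unaffected, and the derivation has at least $T^-(N)$ distinct subterms. Now apply Lemmas~\ref{l:basis} and~\ref{l:basic}, as in Corollary~\ref{c:arb}.

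(a) Let $\mathsf q$ be the rule of proof by cases:
\[
\{x\tr y\approx x\tr z,\ \ \lnot x\tr y\approx\lnot x\tr z\}\ \Rightarrow\ (x:\B)\tr y\approx(x:\B)\tr z.
\]
It is valid in $\C$, hence in the free algebras of the variety, and so it is admissible.

Let $\Gamma=\{x_j:\D \mid 0<j<N\}$ and $b=\tgt e_1$. As in Lemma~\ref{l:short}, we derive from $\Gamma$ in $O(N)$ steps that $b:\B$ and that $e_0\dots e_{N-1}$ is closed at $v$. From the additional hypothesis $b$, we get $y_N\doteq1$ and $\src e_1\doteq1\doteq\tgt e_1$, so the path $e_1$ is closed at $v\cdot e_0$. From the additional hypothesis $\lnot b$, we get that $e_0e_1$ is closed at $v$. In either case, Lemma~\ref{l:closed}(a) with $n\le2$ supplies a $\Halt$ record in context $y_N$ in a bounded number of steps. Lemma~\ref{l:closed}(b) then gives $u\doteq v$ in $O(N^2)$ steps.

By \eqref{e:absorb} and (E3), we obtain derivations of polynomial length of
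\[
b\tr(\Gamma\tr u)\approx b\tr(\Gamma\tr v)\qquad\text{and}\qquad \lnot b\tr(\Gamma\tr u)\approx\lnot b\tr(\Gamma\tr v).
\]
Applying $\mathsf q$ and removing $b:\B$ by \eqref{e:absorb} gives $\Gamma\tr u\approx\Gamma\tr v$. Finally, $\Gamma$ follows from each of $u:\Pos$ and $v:\Pos$ by $O(N)$ uses of (H4). So (E2) and \eqref{e:absorb} give $u\approx\Gamma\tr u$ and $v\approx\Gamma\tr v$ in polynomially many steps.
\end{proof}

The quasiequation $\mathsf q$ is valid in $\C$ itself. Theorem~\ref{t:eq} therefore does not compare admissibility with validity in the \emph{quasivariety} generated by $\C$. For that comparison we give a different example, with a smaller speed-up.

It relies on two results about the unsatisfiable pigeonhole formula $P_N$, the conjunction of the clauses $\bigvee_{j\le N}p_{ij}$ and $\lnot p_{ij}\lor\lnot p_{i'j}$ for $1\le i,i'\le N+1$, $i\ne i'$, and $1\le j\le N$. First, $P_N$ has classical Frege refutations of polynomial size~\cite{Bus87}. Second, for each $d$ there is an $\varepsilon>0$ such that its Frege refutations of depth $d$ have size at least $2^{N^\varepsilon}$ for all large $N$~\cite{KPW95,PBI93}.

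\begin{thm}\label{t:quasi}
There are a set $\K$ of two finite algebras whose quasivariety has a finite basis $\Sigma$, a $\K$-admissible quasiequation $\mathsf q$, an $\varepsilon>0$, and $\K$-valid equations $\epsilon_N$ of size polynomial in $N$ such that:
\begin{enumerate}[\rm(a)]
\item $\epsilon_N$ has a derivation from $\Sigma+\mathsf q$ of length polynomial in $N$;
\item for any finite set of $\K$-valid quasiequations, every derivation of $\epsilon_N$ from this set has length at least $2^{N^\varepsilon}$, for all sufficiently large $N$.
\end{enumerate}
\end{thm}
\begin{proof}
We work first with four non-empty sorts, connected by operations
\[
\mathsf{Lit}\xrightarrow{\ \iota\ }\mathsf{Cl}\xrightarrow{\ \kappa\ }\mathsf{Cnf}\xrightarrow{\ \eta\ }\B.
\]
There are also operations $\lnot$ on $\mathsf{Lit}$, $\lor$ on $\mathsf{Cl}$, $\land$ and $0$ on $\mathsf{Cnf}$, and the Boolean operations on $\B$. In $\A_1$, every sort is $\{0,1\}$ with the usual operations, and $\iota,\kappa,\eta$ are identity maps. Let $\A_0$ be the quotient of $\A_1$ that collapses $\B$ to a point, and let $\K=\{\A_0,\A_1\}$. Let $\Sigma$ express the following $\K$-valid properties.
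\begin{itemize}
\item $\mathsf{Cnf}$ is a meet-semilattice with least element $0$, and $\iota$ and $\kappa$ are injective.
\item $\kappa c\le\kappa(c\lor d)$ and $\kappa d\le\kappa(c\lor d)$.
\item If $u\land\kappa c\le v$ and $u\land\kappa d\le v$, then $u\land\kappa(c\lor d)\le v$.
\item $\kappa\iota x\land\kappa\iota\lnot x=0$ and $u\le\kappa(\iota x\lor\iota\lnot x)$.
\item $\B$ is a Boolean algebra, $\eta$ preserves $\land$ and $0$, $\eta\kappa$ preserves $\lor$, and $\eta\kappa\iota$ preserves $\lnot$.
\end{itemize}
In a model of $\Sigma$, each Boolean homomorphism $\B\to\{0,1\}$ induces a homomorphism to $\A_1$, and these separate the points of $\B$. If $u\not\le v$ in $\mathsf{Cnf}$, take a filter that is maximal among those containing $u$ but not $v$. It contains $\kappa(c\lor d)$ iff it contains $\kappa c$ or $\kappa d$, and it contains exactly one of $\kappa\iota x$ and $\kappa\iota\lnot x$. So it induces a homomorphism to $\A_0$ separating $u$ and $v$. By the injectivity of $\iota$ and $\kappa$, points of the other two sorts are separated as well. Hence $\Sigma$ is a basis.

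Let $\mathsf q$ be $\{\eta u\approx\eta v\}\Rightarrow u\approx v$. It is valid in $\A_1$, which generates the same variety as $\K$, so it is $\K$-admissible. Regard $P_N$ as a term of sort $\mathsf{Cnf}$, and let $\epsilon_N$ be $P_N\approx0$. In polynomially many steps, $\eta P_N$ is equated with the pigeonhole formula in the Boolean terms $\eta\kappa\iota p_{ij}$. A Frege refutation of polynomial size translates into a derivation of $\eta P_N\approx\eta0$ of polynomial length, and $\mathsf q$ gives (a).

For (b), it suffices by Lemma~\ref{l:basic}(a) to consider a $\Sigma$-derivation of $\epsilon_N$, of length $\ell$, say. By Lemma~\ref{l:basic}(b), we may assume that it has $O(\ell+N^3)$ subterms. Equations of sort $\B$ are never premises for equations of other sorts, so we may delete them. Read all remaining variables as propositional atoms, erase $\iota$ and $\kappa$, cancel double negations, and remove repetitions within disjunctions and conjunctions. Each term becomes a formula in conjunctive normal form of size polynomial in $\ell+N$. Read equations as equivalences. Each step is then an instance of one of finitely many classically sound rules, up to the normalizations just made, and so has a Frege derivation of polynomial size and bounded depth. We obtain a bounded-depth refutation of $P_N$ of size polynomial in $\ell+N$, and (b) follows.

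Finally, merge the sorts in the standard way (see~\cite{MRS13}). The universe is the product of the four sorts. One operation takes the $i$th coordinate from the $i$th of its four arguments. Each original operation acts on the relevant coordinates of its arguments, and writes its result into the relevant coordinate of an additional argument. This construction preserves products, embeddings, surjections, and finite axiomatizability, and it gives algebras with $8$ and $16$ elements. A one-sorted equation amounts to four sorted equations, and a sorted equation is expressed by one one-sorted equation. Under these translations valid rules become valid rules, so by Lemma~\ref{l:basic}(a) the lengths of derivations change only by constant factors.
\end{proof}

\section{Concluding Remarks}\label{s:concl}

Admissibility in a finite-valued logic is decidable, and can be checked in a finite matrix computed as in~\cite{MR13}. The results above show that the further task proposed there, selecting the useful rules, has no general algorithmic solution if usefulness means a superpolynomial saving in the number of steps. They also show that the saving can be as large as any computable function.

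Two limitations suggest further questions. First, we do not know whether the speed-up in Theorem~\ref{t:quasi} can be made arbitrarily large. The logics of Section~\ref{s:machine} resist proof by cases because a failed guard makes a formula undesignated. In a total algebra, two terms with value $\bot$ are equal, and Theorem~\ref{t:eq} shows that proof by cases then bypasses the machine. An elementary upper bound on derivations in finitely generated, finitely based quasivarieties has not been ruled out.

Second, our logics are constructed for the purpose and have many truth values. It would be interesting to know whether three values suffice for Corollaries~\ref{c:arb} and~\ref{c:undec}, and whether admissible quasiequations give at most a polynomial speed-up for finite algebras with a lattice reduct. The latter class includes many of the case studies of~\cite{MR13,CFMP19}.

\end{document}
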